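\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\msg}[1]{\textsc{#1}}

\begin{document}
\title{Network utility maximization under arrivals and departures:
when a few individual updates suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Network utility maximization under arrivals and departures}
\institute{}
\maketitle

\begin{abstract}
We study the cost of keeping the data transmission rates in a computer network nearly optimal while its participants arrive and depart. For $\alpha$-fair utilities and routes of at most $d$ connections we prove a dichotomy. If $\alpha=1$ or $d\le2$, an $\eps$-approximate equilibrium of rates and prices can be maintained with amortized $O(\log n)$ messages and individual rate updates per event. In every other case, max-min fairness included, any algorithm must change $\Omega(n)$ rates per event. Here $n$ is the number of participants, $\alpha>0$, $d$ and a small $\eps$ are fixed, and the throughputs are polynomial in $n$. All upper bounds are attained by one deterministic price protocol. It needs no decision center, tolerates arbitrary message delays and never overloads a connection. For proportional fairness it makes $O(\eps^{-2}\log(nd))$ updates per event on any network, which is optimal up to the logarithm.
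\end{abstract}

\section{Introduction}

The set of computers that transmit data through a network changes all the time. Every flow that begins or ends shifts the optimal rates of the flows that share connections with it, these shift the rates of their neighbours, and so on. A practical protocol can afford only a few individual corrections after each such event. It is therefore important to know for which notions of optimality a few corrections are enough, and how the participants can find them.

The usual notion of optimality is maximal total utility \cite{kelly}, most often with the $\alpha$-fair utilities of \cite{mo}. These include proportional fairness ($\alpha=1$) and max-min fairness ($\alpha=\infty$). For a fixed set of participants there are asynchronous price methods, which assume bounded delays and small steps \cite{low,cheungcole}, and width-independent methods \cite{dfo,criado,dk}. Our starting point is the paper of Pasechnyuk \cite{pas}, which measures work in oracle calls to individual participants. It gives a price protocol, and a scheme with a decision center that changes one rate per step. All of these methods solve one fixed problem, and running them again after an event involves the whole network. The results on tracking a moving market equilibrium \cite{chn} also have the whole market update in every round.

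The number of rate changes has been studied for a single resource \cite{fpv}, and for allocation rules under which an arrival never raises anyone's share \cite{im}. Fair rates in a network are not monotone in this sense. The lower bounds in \cite{afek,fms} count the updates that particular classes of algorithms need to reach max-min fairness. The closest positive result we know is that of Bhattacharya, Henzinger and Italiano \cite{bhi}. They maintain a fractional matching in amortized time $O(\eps^{-2}\log n)$, and in our terms this is approximate max-min fairness for unit throughputs and routes of two connections.

This paper settles the question for every $\alpha\in(0,\infty]$ and every bound $d$ on the length of a route. We require an approximate equilibrium, in which the optimality conditions hold with relative error $\eps$ at \emph{every} participant and \emph{every} connection. The table gives the amortized number of rate updates per event. There are at most $n$ participants, $W$ is the ratio of the largest throughput to the smallest, and the constants depend on $\alpha$.
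\[
\begin{array}{c|c|c}
 & d\le 2 & d\ge 3\\ \hline
0<\alpha<1 & \ O(\eps^{-2/\alpha}\log nW)\ & \Omega(n)\\
\alpha=1 & O(\eps^{-2}\log n) & \ O(\eps^{-2}\log nd)\ \\
1<\alpha<\infty & O(\eps^{-2}\log nW) & \Omega(n)\\
\alpha=\infty & O(\eps^{-3}\log nW) & \Omega(n)
\end{array}
\]
The upper bounds also count oracle calls and, after multiplication by $d$, messages. The lower bounds hold for all $\eps<\eps_0(\alpha)$, even for a center that knows the future. So proportional fairness is the only $\alpha$-fair rule that is cheap to maintain on general networks. To our knowledge both the dichotomy and the polylogarithmic bounds for finite $\alpha$ are new.

Some of the tools are borrowed. The dual function is a standard potential for price dynamics \cite{low,ccd}. Leaving a gap between the thresholds for raising and lowering a price is the idea of \cite{bhi}, and our way of counting marks comes from distributed monitoring \cite{cmy}. The comparison argument in Lemma~\ref{l:box} is a maximum principle of the kind used in discrete convex analysis \cite{murota}. The main new tools are a family of potentials, one for each scale of prices, and an amplifier built from routes of length three.

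Section~\ref{s:problem} states the problem. Section~\ref{s:protocol} presents the protocol and analyses it for proportional fairness and similar utilities. Section~\ref{s:two} analyses it for routes of length two. Section~\ref{s:lower} proves the lower bounds and the dichotomy.

\section{Problem statement}\label{s:problem}

We use the terminology of \cite{pas}. The network has $m$ connections with throughputs $b_j>0$. Its participants are called vertices. Vertex $i$ has a nonempty route $R_i$ of $d_i\le d$ connections and an increasing concave utility $u_i$. We put $C_{ji}=1$ if $j\in R_i$, and $C_{ji}=0$ otherwise. For the set $S$ of active vertices the problem is
\begin{equation}\label{primal}
\max_{x\ge0,\ Cx\le b}\Big\{U(x)=\sum_{i\in S}u_i(x_i)\Big\}.
\end{equation}
Given prices $\lambda\in\mathbb R^m_+$, vertex $i$ pays $q_i=q_i(\lambda)=\sum_{j\in R_i}\lambda_j$ per unit of rate. Its demand is $x_i(q_i)=\arg\max_x\{u_i(x)-q_ix\}$, with $x_i(0)=\infty$. An oracle call is one evaluation of one demand.

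We consider two classes of utilities. The first consists of differentiable functions such that, for some $0<\mu\le M$,
\begin{equation}\label{classA}
xu_i'(x)\le M,\qquad u_i'(x)-u_i'(x')\ge\mu\,(1/x-1/x')\qquad(0<x<x').
\end{equation}
We write $\kappa=M/\mu$. Weighted proportional fairness, $u_i=w_i\ln x$ with $w_i\in[\mu,M]$, belongs to this class. By \eqref{classA}, $x_i(q)\le M/q$ and the function $1/x_i(q)$ is $(1/\mu)$-Lipschitz.

In the second class all vertices have the $\alpha$-fair utility $x^{1-\alpha}/(1-\alpha)$, or $\ln x$ for $\alpha=1$. The demand is then $q^{-1/\alpha}$. For $\alpha=\infty$ we define the demand of vertex $i$ to be $1/\max_{j\in R_i}\lambda_j$.

\begin{definition}\label{d:eq}
Rates $y\in\mathbb R^S_+$ form an $\eps$-equilibrium if $Cy\le b$ and there are prices $\lambda\ge0$, with demands $x$, such that
\[
(1-\eps)x_i\le y_i\le x_i\quad\text{for all }i\in S,\qquad
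(Cy)_j\ge(1-\eps)b_j\quad\text{whenever }\lambda_j>0 .
\]
\end{definition}

Throughout, $0<\eps\le1/2$. For $\eps=0$ the definition would give the optimality conditions of \eqref{primal}, or the bottleneck characterization of max-min fairness when $\alpha=\infty$. In an $\eps$-equilibrium the demands are finite and satisfy
\begin{equation}\label{loads}
(Cx)_j\le b_j/(1-\eps)\quad\text{for all }j,\qquad (Cx)_j\ge(1-\eps)b_j\quad\text{if }\lambda_j>0.
\end{equation}
Thus $x$ is exactly optimal for slightly perturbed throughputs. The total utility is also nearly optimal.

\begin{lemma}
Exclude the case $\alpha=\infty$. If $y$ is an $\eps$-equilibrium and $z$ is feasible, then $U(y/(1-\eps))\ge U((1-\eps)z)$. For $\alpha$-fair utilities this means that $U(y)\ge U((1-\eps)^2z)$.
\end{lemma}
\begin{proof}
We have $(1-\eps)\langle q,z\rangle\le(1-\eps)\langle\lambda,b\rangle\le\langle\lambda,Cy\rangle\le\langle q,x\rangle$. Since $x$ maximizes $U-\langle q,\cdot\rangle$, it follows that $U((1-\eps)z)\le U(x)\le U(y/(1-\eps))$. The last claim follows by homogeneity.\qed
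\end{proof}

The set $S$ is initially empty and changes through $T$ \emph{events}. An event is the arrival of a new vertex or the departure of an active one. At most $n$ vertices are present at a time, where a departing vertex counts until it has sent its last message. A \emph{rate update} is a change of the rate $y_i$ of an active vertex.

Vertex $i$ communicates only with the connections in $R_i$. Each channel delivers its messages in order, after arbitrary finite delays. Local computations are instantaneous, and events may occur at any time. The network is \emph{at rest} when no message is in transit. We require $y$ to be an $\eps$-equilibrium whenever the network is at rest. The lower bounds allow any algorithm that produces an $\eps$-equilibrium after each event.

\section{Price protocol}\label{s:protocol}
\subsection{Theoretical guarantees}

Put $\delta=\eps/6$ and $\beta_i=\min_{j\in R_i}b_j$. We use the capped demand $\bar x_i(q)=\min\{x_i(q),2\beta_i\}$. A vertex whose capped demand is $\hat x$ allows each of its connections to move the price within a \emph{window} of radius
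\begin{equation}\label{radius}
h=\frac{\delta\mu}{d_i\hat x}\ \text{ for the class \eqref{classA}},\qquad
h=\frac{\delta\min\{1,\alpha\}}{2d_i}\,\hat x^{-\alpha}\ \text{ for }\alpha\notin\{1,\infty\}.
\end{equation}
The case $\alpha=\infty$ will be reduced to a finite $\alpha$.

\begin{algorithm}[H]
\caption{Procedure of vertex $i$}\label{a:vertex}
\begin{algorithmic}[1]
\Statex The rate $y_i$ is $0$ on arrival, and is $0$ from the moment of departure.
\Loop
\State Send \msg{read} to all $j\in R_i$; wait for all replies $(\lambda_j,b_j)$, discarding other messages
\State \textbf{if} $i$ has departed \textbf{then} send \msg{leave} to all $j\in R_i$ and stop\label{ln:start}
\State $\hat x=\bar x_i(\sum_{j\in R_i}\lambda_j)$, \ $\hat y=(1-3\delta)\hat x$, \ $y_i=\min\{y_i,\hat y\}$
\State Send \msg{offer}$(\hat y,h)$ to all $j\in R_i$, with $h$ given by \eqref{radius}
\Repeat
\State On \msg{mark} from $j$: send \msg{renew} to $j$, unless this is the $d_i$-th mark
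\State Once \msg{grant} has come from all $j\in R_i$: set $y_i=\hat y$
\Until{$d_i$ marks have come since the offer, or $i$ departs}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Reaction of connection $j$ to a message from vertex $i$}\label{a:link}
\begin{algorithmic}[1]
\Statex Initially $\lambda_j=0$. Each registered vertex has a target $\hat y_{ij}$ and a reservation $r_{ij}$.
\State On \msg{read}: if $i$ is new, register it with $\hat y_{ij}=r_{ij}=0$; close its window; remove it from the waiting list; reply $(\lambda_j,b_j)$
\State On \msg{offer}$(\hat y,h)$: set $\hat y_{ij}=\hat y$, $h_{ij}=h$, $r_{ij}=\min\{r_{ij},\hat y\}$; put $i$ on the waiting list
\State On \msg{offer} or \msg{renew}: open the window $[\lambda_j-h_{ij},\lambda_j+h_{ij}]$ for $i$
\State On \msg{leave}: delete $i$
\State $Y_j=\sum_k\hat y_{kj}$
\If{$Y_j\le b_j$}
\State For each waiting $k$: set $r_{kj}=\hat y_{kj}$, send \msg{grant} to $k$, remove $k$ from the list
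\EndIf
\If{every registered vertex has an open window}
\State \textbf{if} $Y_j>b_j$ \textbf{then} raise $\lambda_j$ to the smallest upper end of a window
\State \textbf{if} $Y_j<(1-\eps)b_j$ \textbf{then} lower $\lambda_j$ to the largest of $0$ and the lower ends
\State Close each window that has $\lambda_j$ as an end, and send \msg{mark} to its vertex
\EndIf
\end{algorithmic}
\end{algorithm}

An \emph{epoch} of a vertex is the time between two consecutive executions of line~\ref{ln:start} of Algorithm~\ref{a:vertex}; the last epoch may be unfinished. The vertex is \emph{live} during its epochs. An epoch is \emph{full} if the vertex counts $d_i$ marks in it. A change of a price is called a \emph{move}, and in the analysis we regard it as continuous. Put
\[
X_j(\lambda)=\sum_{i\text{ live},\ j\in R_i}\bar x_i(q_i),\qquad
\varphi(\lambda)=\langle b,\lambda\rangle+\sum_{i\text{ live}}\psi_i(q_i),\qquad
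\psi_i(q)=\int_q^{Q_i}\bar x_i(t)\,dt .
\]
The constants $Q_i$ will be chosen later. In any case $\partial_j\varphi=b_j-X_j$.

\begin{lemma}\label{l:move}
Throughout an epoch of vertex $i$ we have $|q_i-\hat q|\le2d_ih$, where $\hat q$ is the value of $q_i$ at its start, and
\begin{equation}\label{accuracy}
1-2\delta\le\frac{\hat x}{\bar x_i(q_i)}\le1+2\delta,\qquad
1-5\delta\le\frac{\hat y}{\bar x_i(q_i)}\le1-\delta .
\end{equation}
Throughout a move of connection $j$, the price changes in the direction of $-\partial_j\varphi$, and $|\partial_j\varphi|\ge\delta X_j$.
\end{lemma}
\begin{proof}
After answering a \msg{read} from $i$, a connection cannot move and sends nothing to $i$ until it receives the next \msg{offer} or \msg{leave} from $i$. Since the channels preserve order, the replies are the current prices when the epoch starts. For the same reason, all marks and grants counted in the epoch were sent after its offer was delivered.

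During the epoch, a price on $R_i$ moves only inside a window of $i$, and each window is centered at the price at which it was opened. At most $2d_i-1$ windows are opened. Hence $|q_i-\hat q|\le2d_ih$.

For the class \eqref{classA}, the function $1/\bar x_i$ is $(1/\mu)$-Lipschitz, so $|\hat x/\bar x_i-1|\le 2d_ih\hat x/\mu=2\delta$. For $\alpha$-fair utilities, the function $\bar x_i(q)^{-\alpha}=\max\{q,(2\beta_i)^{-\alpha}\}$ is $1$-Lipschitz. Hence $|(\hat x/\bar x_i)^\alpha-1|\le\delta\min\{1,\alpha\}$, which gives $1-\delta\le\hat x/\bar x_i\le e^\delta$. This proves the first part of \eqref{accuracy}. Multiplying by $1-3\delta$ gives the second.

When $j$ moves, each of its registered vertices has an open window. So each is live, and $\hat y_{ij}$ is the target of its current epoch. Conversely, every live vertex whose route contains $j$ is registered there. By \eqref{accuracy}, $(1-5\delta)X_j\le Y_j\le(1-\delta)X_j$ throughout the move. In an upward move, $X_j-b_j\ge X_j-Y_j\ge\delta X_j$. In a downward move,
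$b_j>Y_j/(1-6\delta)\ge X_j(1-5\delta)/(1-6\delta)\ge(1+\delta)X_j$.\qed
\end{proof}

\begin{lemma}\label{l:safe}
The inequality $Cy\le b$ holds at all times. At rest, $y$ is an $\eps$-equilibrium.
\end{lemma}
\begin{proof}
We always have $r_{ij}\le\hat y_{ij}$, and reservations grow only when $Y_j\le b_j$. So $\sum_ir_{ij}\le b_j$, and it suffices to check that $y_i\le r_{ij}$. The rate grows only when all grants of the current epoch have come, and then $r_{ij}=\hat y$ for all $j\in R_i$. A reservation shrinks only on an \msg{offer} or a \msg{leave}. The vertex lowers its rate accordingly before sending such a message, and cannot raise it again until $j$ answers.

At rest, all departed vertices have been deleted and all windows are open, since a closed window always leads to a further message. So the last reaction of connection $j$ reached the price rule and closed no window. This is possible only if $Y_j\le b_j$, and either $Y_j\ge(1-\eps)b_j$ or $\lambda_j=0$. In particular all grants were sent, and $y_i=\hat y$ for each active $i$. By \eqref{accuracy}, $\bar x_i(q_i)\le y_i/(1-5\delta)<2\beta_i$. Thus the cap is inactive and $(1-\eps)x_i(q_i)\le y_i\le x_i(q_i)$.\qed
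\end{proof}

\begin{lemma}\label{l:count}
An execution with $F$ full epochs has at most $F+T$ oracle calls, at most $F+T$ rate updates, and at most $7dF+10dT$ messages. In a full epoch of vertex $i$, the prices on $R_i$ travel a total distance of at least $d_ih$. A distance of at least $d_ih/2$ is travelled at levels $\lambda_j\ge h/2$.
\end{lemma}
\begin{proof}
Only the last epoch of a vertex can fail to be full, so there are at most $F+T$ epochs. Each has one oracle call and at most one rate update. Together with the reading that precedes it, it has at most $7d$ messages. The final reading and the departure add at most $3d$ messages per vertex.

Each mark means that a price went from the center of a window to one of its ends, and so covered an interval of length $h$ in $\mathbb R_+$. The upper half of this interval lies above $h/2$.\qed
\end{proof}

It remains to bound $F$. Our bounds apply to every finite prefix of an execution. So they also show that the network comes to rest when the events stop.

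\begin{theorem}\label{t:pf}
Let the utilities satisfy \eqref{classA}. On any network and for any delays, Algorithms~\ref{a:vertex} and~\ref{a:link} never overload a connection, are in an $\eps$-equilibrium whenever at rest, and have
\[
F\le\frac{42\,\kappa\,(1+\ln 2nd)}{\eps^2}\,T .
\]
Thus an event costs amortized $O(\kappa\eps^{-2}\log 2nd)$ oracle calls and rate updates, and $O(d\kappa\eps^{-2}\log 2nd)$ messages.
\end{theorem}
\begin{proof}
At the end of an upward move, $b_j<X_j\le nM/\lambda_j$. Hence $\lambda_j\le nM/b_j$ at all times, and $q_i\le Q_i:=ndM/\beta_i$. With this choice of $Q_i$,
\[
0\le\psi_i(q_i)\le\int_0^{Q_i}\min\{2\beta_i,M/t\}\,dt=M(1+\ln2nd).
\]
So $\varphi$ starts at zero and stays nonnegative. It grows by at most $M(1+\ln2nd)$ when a vertex becomes live, and does not grow when a vertex ceases to be live. By Lemma~\ref{l:move}, integration over all moves gives
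\[
\delta\int X_j\,|d\lambda_j|\le TM(1+\ln2nd).
\]
Split $X_j$ into the terms of the individual vertices. By \eqref{accuracy} and Lemma~\ref{l:count}, each full epoch contributes at least $d_ih\hat x/(1+2\delta)\ge6\delta\mu/7$ to the integral. Substituting $\delta=\eps/6$ gives the bound.\qed
\end{proof}

\subsection{Interpretation}

A window is a permission to change a price without telling the vertex. A \msg{mark} is a congestion signal that carries no data, and a vertex consults its utility only after collecting $d_i$ of them. The windows take the place of a step size, which is why no bound on the delays is needed. Nobody has to know $n$, $m$ or $M$, and a network at rest sends nothing.

A connection can keep the ends of its windows in two heaps and spend $O(\log n)$ arithmetic operations per message. Simulating the protocol on one machine therefore gives a deterministic fully dynamic algorithm whose update time is $O(\log n)$ times the number of messages.

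Theorem~\ref{t:pf} extends to arbitrary coefficients $C_{ji}\ge0$, and so to Fisher markets with Leontief utilities. One weights prices, loads and reservations by $C_{ji}$, puts $\beta_i=\min_{j\in R_i}b_j/C_{ji}$, and gives connection $j$ a window of radius $h/C_{ji}$. The proof is unchanged.

\section{Routes of length two}\label{s:two}
\subsection{Theoretical guarantees}

The function $\varphi$ charges for an epoch in proportion to the payment $\hat x^{1-\alpha}$ of its vertex. For $\alpha\ne1$ the payments can differ by polynomial factors. One event of a rich vertex could then pay for very many epochs of poor ones. We show that this does not happen when $d\le2$, by using a separate potential for each scale of prices. For a scale $P>0$ and a floor $f\in\{0,P\}$, put
\begin{equation}\label{box}
\varphi_P(\lambda)=\min\big\{\varphi(\lambda'):\ \max\{\lambda_j-P,f\}\le\lambda_j'\le\lambda_j+P\ \text{ for all }j\big\}.
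\end{equation}
These functions appear only in the analysis.

\begin{lemma}\label{l:box}
Let $d\le2$. Fix the live vertices and all prices except $\lambda_j$. Then $\varphi_P$ is Lipschitz in $\lambda_j$. For almost every $\lambda_j$, if $\lambda'$ is a minimizer in \eqref{box} and $g=\partial_j\varphi(\lambda')$, then one of the following holds:
\begin{enumerate}
\item[(a)] $\partial_j\varphi_P=g<0$, $\lambda'_j=\lambda_j+P$, and $q_i(\lambda')\ge q_i(\lambda)$ whenever $j\in R_i$;
\item[(b)] $\partial_j\varphi_P=g>0$, $\lambda_j>P+f$, and $q_i(\lambda')\le q_i(\lambda)$ whenever $j\in R_i$;
\item[(c)] $\partial_j\varphi_P=0$, and either $g=0$ or $\lambda_j<P+f$.
\end{enumerate}
In every case, $\partial_j\varphi_P(\lambda)$ lies between $0$ and $\partial_j\varphi(\lambda)$.
\end{lemma}
\begin{proof}
The gradient of $\varphi$ is continuous and bounded, and the ends of the box are $1$-Lipschitz in $\lambda_j$. So $\varphi_P$ is Lipschitz. Take a point $\lambda_j\notin\{0,P+f\}$ at which it is differentiable.

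If $g<0$, then $\lambda_j'$ is the upper end of its interval, and if $g>0$, it is the lower end. As $\lambda_j$ varies, let $\lambda'_j$ follow that end; if $g=0$, project $\lambda_j'$ onto the new interval. Keep the other coordinates of $\lambda'$ fixed. The value of $\varphi$ at this point is an upper bound on $\varphi_P$, with equality at the original $\lambda_j$. So the two have the same derivative there. This derivative is $g$, except when $g>0$ and the lower end is the constant $f$, in which case it is $0$.

A route through $j$ contains at most one other connection $k$, and $|\lambda_k'-\lambda_k|\le P$. In case (a) the price of $j$ is raised by exactly $P$, so $q_i$ does not fall. In case (b) it is lowered by exactly $P$, so $q_i$ does not rise. Demands are nonincreasing. Hence $\partial_j\varphi(\lambda)\le g<0$ in case (a), and $\partial_j\varphi(\lambda)\ge g>0$ in case (b).\qed
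\end{proof}

By Lemmas~\ref{l:move} and~\ref{l:box}, neither $\varphi_P$ nor $\varphi-\varphi_P$ increases during a move. Their rates of decrease, per unit of $|d\lambda_j|$, are $|\partial_j\varphi_P|$ and $|\partial_j\varphi|-|\partial_j\varphi_P|$. We use the first function for $\alpha<1$ and the second for $\alpha>1$.

\begin{theorem}\label{t:two}
Let $d\le2$, let all throughputs lie in $[1,W]$, and let the utilities be $\alpha$-fair with $\alpha\ne1$. For any delays, the protocol maintains an $\eps$-equilibrium without ever overloading a connection. Its amortized number of oracle calls, rate updates and messages per event is
\[
\begin{array}{ll}
O_\alpha(\eps^{-2/\alpha}\log 2nW)\quad&\text{for }0<\alpha<1,\\
O_\alpha(\eps^{-2}\log 2nW)&\text{for }1<\alpha<\infty,\\
O(\eps^{-3}\log 2nW)&\text{for }\alpha=\infty .
\end{array}
\]
In the last case the protocol is run with exponent $2/\eps$ and accuracy $\eps/2$.
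\end{theorem}
\begin{proof}
By Lemmas~\ref{l:safe} and~\ref{l:count} it suffices to bound $F$. Let $\alpha$ be finite. At the end of an upward move, $1\le b_j<X_j\le n\lambda_j^{-1/\alpha}$. So $\lambda_j\le n^\alpha$ at all times, and every epoch has
\[
(2W)^{-\alpha}\le\hat x^{-\alpha}\le2n^\alpha .
\]
We assign to each epoch a power of two $P$ that lies within a factor two of a fixed multiple of $\hat x^{-\alpha}$. At most $3+\alpha\log_2 2nW$ values of $P$ occur. We bound the number $F_P$ of full epochs assigned to each of them.

\smallskip\noindent\emph{Case $1<\alpha<\infty$.}
Take $f=0$ and $Q_i=0$. The function
\[
\Gamma=\varphi-\varphi_P=\max_{\lambda'}\,[\varphi(\lambda)-\varphi(\lambda')],
\]
where $\lambda'$ ranges over the box \eqref{box}, is nonnegative and starts at zero. In the box, $|q_i(\lambda')-q_i(\lambda)|\le2P$. So adding or removing a live vertex changes $\Gamma$ by at most
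\[
\int_0^{2P}t^{-1/\alpha}\,dt=\frac{\alpha}{\alpha-1}(2P)^{1-1/\alpha}.
\]
Call a live vertex \emph{cheap} if $\bar x_i(q_i)^{-\alpha}\le P/2$, and let $X^P_j$ be the part of $X_j$ due to cheap vertices. Put $c=\min\{\delta,1/(2\alpha)\}$. We claim that during a move of $j$ the function $\Gamma$ decreases at rate at least $cX^P_j$. Consider the three cases of Lemma~\ref{l:box}.

In case (a) the rate is $X_j(\lambda)-X_j(\lambda')$, to which every vertex contributes a nonnegative amount. Moreover $q_i(\lambda')\ge P$. So a cheap vertex loses at least the fraction $1-2^{-1/\alpha}\ge1/(2\alpha)$ of its capped demand. In case (b) we have $\lambda_j>P$, so $X_j^P=0$. In case (c) the rate is $|\partial_j\varphi|\ge\delta X_j$. This proves the claim, and therefore
\begin{equation}\label{high}
c\int X_j^P\,|d\lambda_j|\le T\,\frac{\alpha}{\alpha-1}(2P)^{1-1/\alpha}.
\end{equation}

Assign an epoch to $P$ if $4\hat x^{-\alpha}\le P<8\hat x^{-\alpha}$. Its vertex is cheap throughout, because $\bar x_i^{-\alpha}\le\hat x^{-\alpha}+2d_ih\le2\hat x^{-\alpha}$. If the epoch is full, it contributes to the integral in \eqref{high} at least
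\[
\frac{\hat x}{2}\,d_ih=\frac\delta4\,\hat x^{1-\alpha}\ge\frac{\delta}{64}(2P)^{1-1/\alpha}.
\]
Hence
\begin{equation}\label{FP}
F_P\le\frac{64\,\alpha}{(\alpha-1)\,c\,\delta}\,T .
\end{equation}

\smallskip\noindent\emph{Case $0<\alpha<1$.}
Take $f=P$ and $Q_i=\infty$, so that $\psi_i$ is finite and nonnegative. The function $\varphi_P-P\sum_jb_j$ is nonnegative and starts at zero. Removing a live vertex does not increase it. Since $q_i(\lambda')\ge P$ in the box, adding a live vertex increases it by at most
\[
\psi_i(P)\le\frac{\alpha}{1-\alpha}P^{1-1/\alpha}.
\]
Consider the part of a move in which $\lambda_j\ge8P/(\alpha\delta)$. There $\lambda_j>P+f$, so $\partial_j\varphi_P=g=b_j-X_j(\lambda')$. For every route through $j$,
\[
|q_i(\lambda')-q_i(\lambda)|\le2P\le\frac{\alpha\delta}4\,q_i(\lambda).
\]
So the capped demand changes by a factor between $(1+\alpha\delta/4)^{-1/\alpha}\ge1-\delta/2$ and $(1-\alpha\delta/4)^{-1/\alpha}\le1+\delta/2$. Together with $|\partial_j\varphi|\ge\delta X_j$, this gives $|\partial_j\varphi_P|\ge\delta X_j/2$. The other parts of the moves do not increase $\varphi_P$. Therefore
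\begin{equation}\label{lowint}
\frac\delta2\int_{\lambda_j\ge8P/(\alpha\delta)}X_j\,|d\lambda_j|\le T\,\frac{\alpha}{1-\alpha}P^{1-1/\alpha}.
\end{equation}

Assign an epoch to $P$ if $64P\le(\alpha\delta)^2\hat x^{-\alpha}<128P$. Then $h/2\ge\alpha\delta\hat x^{-\alpha}/8\ge8P/(\alpha\delta)$. By the last part of Lemma~\ref{l:count}, a full epoch contributes to the integral in \eqref{lowint} at least
\[
\frac{\hat x}2\cdot\frac{d_ih}2=\frac{\alpha\delta}8\,\hat x^{1-\alpha}
\ge\frac{\alpha\delta}8\Big(\frac{(\alpha\delta)^2}{128}\Big)^{1/\alpha-1}P^{1-1/\alpha}.
\]
Hence $F_P=O_\alpha(\delta^{-2/\alpha}\,T)$.

\smallskip\noindent\emph{Case $\alpha=\infty$.}
Run the protocol with exponent $a=2/\eps$ and accuracy $\eps/2$. By \eqref{FP}, each of the $O(\eps^{-1}\log2nW)$ scales has $O(T/\eps^2)$ full epochs. Put $\tilde\lambda_j=\lambda_j^{1/a}$ and $\tilde x_i=1/\max_{j\in R_i}\tilde\lambda_j$. Since $d\le2$, we have $2^{-1/a}\tilde x_i\le q_i^{-1/a}\le\tilde x_i$. Also $(1-\eps/2)2^{-\eps/2}\ge1-\eps$. So at rest $y$ is an $\eps$-equilibrium for $\alpha=\infty$, with prices $\tilde\lambda$.\qed
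\end{proof}

\subsection{Interpretation}

Routes of length two describe a switch, or any network that is congested only at the ports of the sender and the receiver. In such a network every $\alpha$-fair rule can be maintained by the same protocol. Only the demand and the radius of the windows depend on the rule.

The two potentials express two ways in which a disturbance fails to grow along such routes. A change of load is passed on to just one other connection, so a slow flow cannot displace much faster ones. A change of price is also passed on without amplification, so a flow with a low marginal utility cannot move flows with a much higher one. The next section shows that a third connection removes both protections.

\section{Lower bounds}\label{s:lower}
\subsection{Dependence on the accuracy}

\begin{theorem}\label{t:eps}
Let $0<\alpha\le1$, $\eps\le1/8$ and $\kappa\ge1$. Let $N$ be a positive integer with $4\eps N<(\kappa/(13\eps))^{1/\alpha}$. There is a network with two connections and $2N$ permanent $\alpha$-fair vertices in which every arrival and every departure of one further vertex forces $N$ rate updates. The utility of that vertex is $\kappa$ times the $\alpha$-fair one.
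\end{theorem}
\begin{proof}
Let $b_1=N$ and $b_2=2N$. Take $N$ vertices with route $\{1,2\}$ and $N$ vertices with route $\{2\}$. Denote their demands in an $\eps$-equilibrium by $x$ and $x'$. Since $x'$ is finite, $\lambda_2>0$. The further vertex has route $\{1\}$.

Suppose it is absent. If $\lambda_1>0$, then \eqref{loads} for connection~1 gives $x\ge1-\eps$. If $\lambda_1=0$, then $x=x'$, and \eqref{loads} for connection~2 gives the same. So every rate in the first group is at least $(1-\eps)^2>1-2\eps$.

Suppose it is present and $x\ge1-2\eps$. By \eqref{loads}, $x'\le1+5\eps$, and so
\[
\lambda_1=x^{-\alpha}-(x')^{-\alpha}\le7\eps\,(1-2\eps)^{-2}\le13\eps .
\]
The demand of the further vertex is then at least $(\kappa/(13\eps))^{1/\alpha}>4\eps N$. But connection~1 limits it to $N/(1-\eps)-N(1-2\eps)\le4\eps N$. This contradiction shows that every rate in the first group is below $1-2\eps$.\qed
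\end{proof}

Letting the further vertex come and go repeatedly gives $\Omega(\min\{n,\kappa/\eps^2\})$ updates per event for weighted proportional fairness. So the number of updates in Theorem~\ref{t:pf} is optimal up to the logarithm when $n\ge\kappa/\eps^2$. With $\kappa=1$ we also see that the exponent of $1/\eps$ in Theorem~\ref{t:two} has to grow like $1/\alpha$ as $\alpha\to0$.

\subsection{Routes of length three}

Fix $\alpha\in(0,\infty]$ with $\alpha\ne1$, and put
\[
\gamma=2^{|1-1/\alpha|/4}>1,\qquad\omega=\frac1\gamma,\qquad
\eps_0=\frac{\omega^2(1-\omega)^2}{80},\qquad
\sigma=\begin{cases}2^{1/\alpha},&\alpha>1,\\2^{-1/\alpha},&\alpha<1.\end{cases}
\]
The network has layers of vertices and pairs of connections, both numbered $\ell=0,\dots,L$. Layer $\ell$ consists of two classes of $N_\ell$ vertices each, where $N_0=\lceil1/(\gamma-1)\rceil$ and $N_{\ell+1}=\lceil\gamma N_\ell\rceil$. Thus $\gamma\le N_{\ell+1}/N_\ell\le\gamma^2$. Rates in layer $\ell$ are measured in the unit $s_\ell=(\sigma\gamma)^\ell$, and loads on pair $\ell$ in a unit $w_\ell$. The routes are as follows, with layer $L+1$ regarded as empty.
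\begin{itemize}
\item For $\alpha>1$, layer $\ell$ uses both connections of pair $\ell$, and the two classes of layer $\ell+1$ use one each. Here $w_\ell=2N_\ell s_\ell$.
\item For $\alpha<1$, the two classes of layer $\ell$ use one connection of pair $\ell$ each, and layer $\ell+1$ uses both. Here $w_\ell=N_\ell s_\ell$.
\end{itemize}
Every route has at most three connections. Put
\[
\rho_\ell=\gamma^{-3}N_{\ell+1}/N_\ell\in[\omega^2,\omega]\quad(\ell<L),\qquad\rho_L=0 .
\]
Both connections of pair $\ell$ have throughput $w_\ell(1+\omega\rho_\ell)$.

Consider an $\eps$-equilibrium with $\eps<\eps_0$, in which layers $1,\dots,L$ are present and layer $0$ is either wholly present or wholly absent. Let $\xi_\ell$ be the mean demand of the two classes of layer $\ell$, in the unit $s_\ell$. For an absent or empty layer, $\xi_\ell=0$. In both constructions the mean load of pair $\ell$ under the demands, in the unit $w_\ell$, is $\xi_\ell+\rho_\ell\xi_{\ell+1}$. Call a pair \emph{free} if both of its prices are zero, and regard pair $-1$ as free. Put
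\[
\eta=5\eps/\omega^2<(1-\omega)^2/16 .
\]

\begin{lemma}\label{l:facts}
The demand of each class of layer $\ell$, in the unit $s_\ell$, is within $\eta$ of $\xi_\ell$. Moreover:
\begin{enumerate}
\item[(i)] $\xi_\ell+\rho_\ell\xi_{\ell+1}\le1+\omega\rho_\ell+\eta$;
\item[(ii)] if pair $\ell$ is not free, then $\xi_\ell+\rho_\ell\xi_{\ell+1}\ge1+\omega\rho_\ell-\eta$;
\item[(iii)] if layer $\ell<L$ is present and pair $\ell+1$ is free, then $\xi_{\ell+1}\ge\omega\xi_\ell-2\eta$;
\item[(iv)] if layer $\ell<L$ is present and pair $\ell-1$ is free, then $\xi_{\ell+1}\le\omega\xi_\ell+2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
In our units all throughputs are at most $2$. By \eqref{loads}, a load exceeds its throughput by at most $4\eps$. If the price is positive, the load falls short by at most $2\eps$.

The routes of the two classes of a layer differ in at most one pair. There each class has its own connection, and these two connections carry the same other traffic. If the demands of the classes differ, the slower class has a positive price on its own connection. So the two loads differ by at most $6\eps$. A class enters the load of its own connection with coefficient $1$ or $\rho_{\ell-1}\ge\omega^2$. Hence its demand is within $3\eps/\omega^2$ of the mean. Also, each load is within $3\eps$ of the mean load of its pair. This proves the first claim, (i) and (ii).

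Let $p\le p'$ be the prices of pair $\ell$. For $1<\alpha<\infty$, a vertex of layer $\ell$ pays at least $p+p'$, and the classes of layer $\ell+1$ pay at least $p$ and $p'$. For $\alpha<1$, the classes of layer $\ell$ pay at least $p$ and $p'$, and a vertex of layer $\ell+1$ pays at least $p+p'$. The bounds for layer $\ell$ are equalities if pair $\ell-1$ is free. Those for layer $\ell+1$ are equalities if pair $\ell+1$ is free.

Now use $2p\le p+p'\le2p'$. If pair $\ell+1$ is free, some class of layer $\ell+1$ demands at least $\sigma$ times as much as some class of layer $\ell$. If pair $\ell-1$ is free, some class of layer $\ell+1$ demands at most $\sigma$ times as much as some class of layer $\ell$. For $\alpha=\infty$ the same holds with $\sigma=1$, on replacing $p+p'$ by $p'$. Since $\sigma s_\ell/s_{\ell+1}=\omega$, the first claim now gives (iii) and (iv).\qed
\end{proof}

\begin{theorem}\label{t:three}
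Let $\alpha\in(0,\infty]$, $\alpha\ne1$, and $\eps<\eps_0(\alpha)$. For every large $n$ and every $T\ge2n$ there are a network and a sequence of $T$ events on which any algorithm maintaining an $\eps$-equilibrium makes $\Omega_\alpha(nT)$ rate updates. All vertices have the same $\alpha$-fair utility and routes of length at most three. There are $O_\alpha(\log n)$ connections, with throughputs in $[1,n^{O_\alpha(1)}]$.
\end{theorem}
\begin{proof}
We first observe that
\begin{equation}\label{slack}
\xi_\ell\le\omega+6\eta\ \text{ and }\ \xi_{\ell+1}\le1+4\eta\quad\Longrightarrow\quad\text{pair $\ell$ is free}.
\end{equation}
Indeed, under these assumptions, and since $\rho_\ell\le\omega$,
\[
\xi_\ell+\rho_\ell\xi_{\ell+1}\le1+\omega\rho_\ell-(1-\omega)(1-\rho_\ell)+10\eta<1+\omega\rho_\ell-\eta,
\]
so that part (ii) of Lemma~\ref{l:facts} applies.

Next we show by downward induction that $\xi_\ell\le1+4\eta$ for all $\ell$. This is trivial for $L+1$ and follows from (i) for $L$. Suppose that $\ell<L$ and $\xi_\ell>1+4\eta$. Then (i) gives $\xi_{\ell+1}<\omega-3\eta$. By \eqref{slack} and the induction hypothesis, pair $\ell+1$ is free. Now (iii) gives $\xi_{\ell+1}>\omega-2\eta$, a contradiction.

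Suppose now that layer $\ell$ is present and pair $\ell-1$ is free. Then pair $\ell$ is not free, because demands are finite. If $\ell=L$, then (ii) gives $\xi_L\ge1-\eta$. If $\ell<L$, then (iv), (ii) and \eqref{slack} give in turn
\[
\xi_{\ell+1}\le\omega+6\eta,\qquad\xi_\ell\ge1-7\eta,\qquad\text{pair $\ell+1$ is free}.
\]
So every rate in layer $\ell$ is at least $(1-\eps)(1-8\eta)s_\ell\ge(1-9\eta)s_\ell$, and we call this layer high. Every rate in layer $\ell+1$ is at most $(\omega+7\eta)s_{\ell+1}$, and we call this layer low. The argument then repeats from layer $\ell+2$. The high and low ranges are disjoint, since $16\eta<1-\omega$.

If layer $0$ is present, the argument starts at $\ell=0$, so the even layers are high and the odd layers are low. If layer $0$ is absent, pair $0$ is free by \eqref{slack}. The argument then starts at $\ell=1$, and the roles are exchanged. Thus the $2N_0=O_\alpha(1)$ events that insert or remove layer $0$ change the rate of every other vertex.

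Choose the largest $L$ for which the network has at most $n$ vertices. Then $L=O_\alpha(\log n)$, and there are at least $n/(1+\gamma^2)$ vertices. Let them all arrive, and spend the remaining events on removing and inserting layer $0$. Finally, the ratio of any two throughputs is $2^{O_\alpha(L)}$, and scaling all throughputs by a common factor just scales the $\eps$-equilibria.\qed
\end{proof}

The sequence of events is fixed in advance, so the bound applies to randomized and offline algorithms as well. Theorems~\ref{t:pf}, \ref{t:two} and~\ref{t:three} together give the dichotomy.

\begin{corollary}
Fix $\alpha\in(0,\infty]$, $d\ge1$, a sufficiently small $\eps>0$ and a sufficiently large $c$. Consider $\alpha$-fair networks with routes of length at most $d$ and throughputs in $[1,n^c]$. If $\alpha=1$ or $d\le2$, an asynchronous protocol maintains an $\eps$-equilibrium with amortized $O(\log n)$ messages and rate updates per event. Otherwise every algorithm needs amortized $\Omega(n)$ rate updates per event in the worst case.
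\end{corollary}

\section*{Conclusion}

We have determined when fair rates in a changing network can be maintained by a few individual updates. Proportional fairness allows this on every network, and every $\alpha$-fair rule allows it on routes of length two. One asynchronous price protocol covers both cases. In all remaining cases a constant number of events can force every other rate to change.

Our upper bounds are amortized, and they give no good bound on the time needed to recover from one particular event. It also remains open whether the logarithm in Theorem~\ref{t:pf} is necessary, and what the exact power of $1/\eps$ is in Theorem~\ref{t:two}.

\end{document}
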